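\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\def\O{\Omega}
\def\HOz{{H^1_0(\O)}}
\def\cB{\mathcal{B}}
\def\cT{\mathcal{T}}
\def\cF{\mathcal{F}}
\def\fB{\mathfrak{B}}
\def\fC{\mathfrak{C}}
\def\bz{\bm{\zeta}}
\def\Pe{\mathsf{P}}
\def\Ch{\operatorname{Ch}}
\def\eps{\varepsilon}
\begin{document}
\title[Multigrid methods for KKT systems with recirculating flows]
{Multigrid methods for Karush-Kuhn-Tucker systems with recirculating flows:
linear complexity at bounded effective mesh P\'eclet number}
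\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We construct a multigrid preconditioner for the $P_1$ discretization, on uniformly
refined meshes, of an optimal control problem governed by a convection-diffusion
equation on a Lipschitz polytope in two or three dimensions. The velocity can be any
divergence-free Lipschitz field, so its streamlines may be closed or chaotic.
Provided that the P\'eclet number of the finest mesh is bounded, or is made so by
artificial diffusion, we prove that the resulting iteration has linear cost and
converges uniformly in the mesh size, the diffusion coefficient and the regularization
parameter. Under the same proviso, the result also holds for the convection-diffusion
equation itself, with no reaction term.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\O\subset\mathbb R^d$ ($d=2,3$) be a bounded Lipschitz polytope, convex or not.
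We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\O)$,
and $|v|_1=\|\nabla v\|$. Given $y_d\in L_2(\O)$ and $\eps,\beta>0$, we consider the
minimization of
\begin{equation}\label{eq:OCP}
 \frac12\|y-y_d\|^2+\frac\beta2\|u\|^2
\end{equation}
over the pairs $(y,u)\in\HOz\times L_2(\O)$ that satisfy
\begin{equation}\label{eq:State}
 a(y,v):=\eps(\nabla y,\nabla v)+(\bz\cdot\nabla y,v)=(u,v)\qquad\forall\,v\in\HOz.
\end{equation}
Let $\rho(x)=\operatorname{dist}(x,\partial\O)$. Our only hypotheses on the locally
Lipschitz velocity $\bz$ are
\begin{equation}\label{eq:Flow}
 \nabla\cdot\bz=0\quad\text{and}\quad|\bz|+\rho|\nabla\bz|\le1\qquad\text{a.e.\ in }\O.
\end{equation}
Any divergence-free Lipschitz field satisfies \eqref{eq:Flow} once \eqref{eq:State} is
divided by a constant, which merely rescales $\eps$ and $\beta$. We measure P\'eclet
numbers in this normalization: $1/\eps$ for the problem and $h/\eps$ for a mesh of size
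$h$. The flow may enter and leave $\O$, and it may have stagnation points and closed or
chaotic streamlines.

With $\sigma=\beta^{-1/2}$ and $u=-\sigma p$, the optimality conditions take the balanced
form
\begin{subequations}\label{eq:KKT}
\begin{alignat}{2}
 a(q,p)-\sigma(y,q)&=-\sigma(y_d,q)&\qquad&\forall\,q\in\HOz,\\
 -\sigma(p,z)-a(y,z)&=0&\qquad&\forall\,z\in\HOz.
\end{alignat}
\end{subequations}
For the Laplacian on a convex domain, Brenner, Liu and Sung \cite{BLS} proved that a
$W$-cycle for this system, with enough smoothing steps, converges uniformly in $h$ and
$\beta$ (see also \cite{SSZ,TZ,Liu}). They end by proposing the extension to
divergence-free Lipschitz velocities. If convection is treated as a lower order term, the
constants depend on the P\'eclet number. Our aim is to remove this dependence.

We prove that the $P_1$ discretization of \eqref{eq:KKT} on a uniformly refined mesh with
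$n$ interior vertices can be solved to relative accuracy $\tau$ in $O(n\log(1/\tau))$
operations, set-up included, in either of the following situations:
\begin{itemize}
\item[(i)] the Galerkin method is used and $h\le\eps$;
\item[(ii)] $h$ and $\eps$ are arbitrary, and artificial diffusion raises $\eps$ to
 $\max(\eps,h)$.
\end{itemize}
The constant is independent of $h$, $\eps$, $\beta$ and of the field $\bz$ in
\eqref{eq:Flow}. Nothing is assumed about the P\'eclet numbers of coarser meshes or about
the alignment of meshes with the flow. The limit $\sigma=0$ is included, so the result
also applies to the state equation alone. For less diffusive schemes with $h\gg\eps$, our
bound for the number of iterations grows with an effective mesh P\'eclet number. The
precise statements are Theorem~\ref{thm:Main} and Corollary~\ref{cor:Main}.

Robust block preconditioners for convection-dominated control problems were developed in
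\cite{PW,LS}. They reduce the task to scalar convection-diffusion-reaction problems, for
which a robust solver must then be supplied. For such problems the perturbation theory of
multigrid \cite{BKP} requires a coarsest mesh that is fine enough in terms of $\eps$, and
the robust estimates of \cite{Reusken,OR} concern a constant velocity aligned with the
grid. Recirculating flows are a classical difficulty even for first order schemes, because
coarse grids misrepresent errors that are nearly constant along streamlines. This was
explained by Fourier analysis in \cite{BY,Yavneh}, where remedies such as more accurate
coarse grid operators were proposed. For diagonally dominant $M$-matrices, the solvers for
directed Laplacians need $n(\log n)^{O(1)}$ operations with randomization \cite{CKK} and
$n^{1+o(1)}$ without \cite{KMP}. We know of no earlier proof of linear complexity,
uniformly in $\eps$, for general recirculating flows, even for the scalar equation.

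We start from the symmetric positive definite (SPD) reformulation that is used in
\cite{BLS} to design a smoother, and we let it govern the coarse grid correction as well.
In the presence of convection its energy is the square of Verf\"urth's norm
\cite{Verfurth}, which contains a dual norm of $\bz\cdot\nabla v$. The new ingredient is an
approximation property in this norm (Lemma~\ref{lem:Approx}) for coarse spaces that do not
depend on the flow. They consist of piecewise cubics on meshes graded toward $\partial\O$.
Coarser levels need more smoothing steps, but their dimensions decrease faster than the
number of steps grows.

The other components are borrowed. They are the polynomially stabilized cycle of \cite{AV},
auxiliary spaces \cite{Xu}, discrete negative norms \cite{BLP}, and the use of polynomial
smoothing to compensate for aggressive coarsening \cite{VBT}. The proof of the approximation
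property uses a mollifier of variable radius, as in \cite{Burenkov,CW}, and a commutator
estimate in the spirit of \cite{DL}.

Section~\ref{sec:P1} treats the discretization, and Section~\ref{sec:MG} defines the
algorithm. The smoothing and approximation properties are established in
Section~\ref{sec:SA} and combined in Section~\ref{sec:Conv}. Section~\ref{sec:End}
discusses what remains open.

We write $A\lesssim B$ if $A\le CB$, and $A\approx B$ if $A\lesssim B\lesssim A$. All
constants may depend on $\O$, on the initial triangulations and on $C_j$ in
\eqref{eq:Stab}. They never depend on $h$, $\eps$, $\sigma$, $\bz$ or the level. Finite
element functions are identified with their vectors of nodal values, and operations are
counted in exact arithmetic.

\section{A $P_1$ Finite Element Method}\label{sec:P1}
Put $s(v,w)=(\bz\cdot\nabla v,w)$. By \eqref{eq:Flow},
\begin{equation}\label{eq:Skew}
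 s(v,w)=-s(w,v)\quad\text{and}\quad|s(v,w)|\le\|v\|\,|w|_1\qquad\forall\,v,w\in\HOz.
\end{equation}

\subsection{The Discrete Problem}
Let $\cT_h$ be a shape regular simplicial mesh of size $h$, obtained by uniform refinements
of a fixed triangulation of $\O$. Its $P_1$ space $V_h\subset\HOz$ has dimension
$n\approx h^{-d}$. We take $a_h=a+j_h$, where the stabilization $j_h$ is a bilinear form,
possibly zero, whose matrix has $O(n)$ nonzero entries and for which
\begin{equation}\label{eq:Stab}
 j_h(v,v)\ge0\quad\text{and}\quad|j_h(v,w)|\le C_jh|v|_1|w|_1\qquad\forall\,v,w\in V_h.
\end{equation}
For $U=(p,y)$ and $Z=(q,z)$ in $V_h\times V_h$, let
\[
 \cB(U,Z)=a_h(q,p)-\sigma(y,q)-\sigma(p,z)-a_h(y,z).
\]
We seek $U\in V_h\times V_h$ such that
\begin{equation}\label{eq:Discrete}
 \cB(U,Z)=F(Z)\qquad\forall\,Z\in V_h\times V_h.
\end{equation}
The control problem corresponds to $F(Z)=-\sigma(y_d,q)$, but we allow any linear
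functional $F$ and any $\sigma\ge0$. For $\sigma=0$ the system splits into the discrete
state equation and its adjoint.

Set
\[
 \nu=\eps+h\quad\text{and}\quad\|v\|_D^2=\nu|v|_1^2+\sigma\|v\|^2.
\]
The \emph{effective mesh P\'eclet number} is the smallest $\Pe\ge1$ such that
\begin{equation}\label{eq:Pe}
 \|v\|_D^2\le\Pe\,\big(a_h(v,v)+\sigma\|v\|^2\big)\qquad\forall\,v\in V_h.
\end{equation}

\begin{example}\label{ex:Pe}
(a) Let $j_h(v,w)=\max(h-\eps,0)(\nabla v,\nabla w)$, which covers situations (i) and (ii)
of the introduction. Then $a_h(v,v)=\max(\eps,h)|v|_1^2$, and hence $\Pe\le2$.

(b) An inverse estimate gives $(\eps+\sigma h^2)|v|_1^2\lesssim\eps|v|_1^2+\sigma\|v\|^2$.
Hence every $j_h$, including $j_h=0$, has $\Pe\lesssim1+h/(\eps+\sigma h^2)$.

(c) For the edge stabilization of \cite{BH}, $j_h(v,v)$ is $h^2$ times the squared $L_2$
norm of the jumps of $\nabla v$ across the interior faces. Elementwise integration by parts
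gives $|v|_1^2\lesssim h^{-3/2}j_h(v,v)^{1/2}\|v\|$. Hence
$\Pe\lesssim1+\beta^{1/4}h^{-1/2}$ for all $\eps$.
\end{example}

\subsection{Properties of $\cB$}
For $f\in L_2(\O)$ and $v\in\HOz$, define
\[
 \|f\|_*=\sup_{w\in\HOz}\frac{(f,w)}{\|w\|_D}\quad\text{and}\quad
 \tn v^2=\|v\|_D^2+\|\bz\cdot\nabla v\|_*^2.
\]
Norms are extended to pairs by adding squares. From \eqref{eq:Skew} we obtain
\begin{equation}\label{eq:Crude}
 \tn v^2\le\|v\|_+^2:=\|v\|_D^2+\nu^{-1}\|v\|^2\qquad\forall\,v\in\HOz.
\end{equation}
In particular, for $\eps=1$ the norm $\beta^{1/4}\tn\cdot$ is equivalent to the energy norm
of \cite{BLS}.

\begin{lemma}\label{lem:InfSup}
Every $U\in V_h\times V_h$ satisfies
\[
 \Pe^{-1}\tn U\lesssim\sup_{Z\in V_h\times V_h}\frac{\cB(U,Z)}{\|Z\|_D}\lesssim\tn U.
\]
\end{lemma}
\begin{proof}
Denote the supremum by $R$. By \eqref{eq:Skew} and \eqref{eq:Stab},
\begin{equation}\label{eq:Split}
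 |\cB(U,Z)+s(p,q)+s(y,z)|\lesssim\|U\|_D\|Z\|_D,
\end{equation}
which gives the upper bound. For the test pair $Z=(p-y,-p-y)$ of \cite{BLS} we have
$\|Z\|_D=\sqrt2\|U\|_D$ and
\[
 \cB(U,Z)=a_h(p,p)+a_h(y,y)+\sigma\|p\|^2+\sigma\|y\|^2.
\]
Thus $\|U\|_D\le\sqrt2\,\Pe R$ by \eqref{eq:Pe}.

Let $w\in\HOz$ and let $w_h$ be its $L_2$ projection onto $V_h$. As $\cT_h$ is
quasi-uniform, $\|w_h\|_D\lesssim\|w\|_D$ and $\|w-w_h\|\lesssim h|w|_1$. Using
\eqref{eq:Split} with $Z=(w_h,0)$ and $h\le\nu$, we find
\[
 |s(p,w)|\le|s(p,w_h)|+|p|_1\|w-w_h\|\lesssim(R+\|U\|_D)\|w\|_D.
\]
Hence $\|\bz\cdot\nabla p\|_*\lesssim\Pe R$. The same argument applies to $y$.
\end{proof}

\section{Multigrid Algorithms}\label{sec:MG}
\subsection{An SPD Problem}
For $t\ge0$, let $L_t$ be an SPD matrix with
\[
 v^TL_tv\approx\nu|v|_1^2+t\|v\|^2\qquad\forall\,v\in V_h,
\]
uniformly in $t$, such that $L_t^{-1}$ is applied in $O(n)$ operations. A standard choice
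is the BPX preconditioner \cite{BPX,Oswald} that keeps the finest level and the levels of
mesh size at most $(\nu/t)^{1/2}$; see also \eqref{eq:BPX} below.

Define the matrix $\fB$ by $Z^T\fB U=\cB(U,Z)$, and let
$\fC=\operatorname{diag}(L_\sigma,L_\sigma)$. Then \eqref{eq:Discrete} is equivalent to
\begin{equation}\label{eq:SPD}
 \fB^T\fC^{-1}\fB\,U=\fB^T\fC^{-1}F.
\end{equation}
Since $U^T\fB^T\fC^{-1}\fB U=\sup_Z\cB(U,Z)^2/Z^T\fC Z$, Lemma~\ref{lem:InfSup} says that
\begin{equation}\label{eq:Normal}
 \Pe^{-2}\tn U^2\lesssim U^T\fB^T\fC^{-1}\fB\,U\lesssim\tn U^2
 \qquad\forall\,U\in V_h\times V_h.
\end{equation}
We solve \eqref{eq:SPD} by conjugate gradients with a preconditioner
$\operatorname{diag}(B_h,B_h)$. The task is to construct $B_h$ so that
$v^TB_h^{-1}v\approx\tn v^2$ on $V_h$.

Let $\delta_*=\max(1,\sigma)$. If $\nu\delta_*\ge1/4$, then $\tn v\approx\|v\|_D$ by
\eqref{eq:Crude} and the Poincar\'e inequality, and we take $B_h=L_\sigma^{-1}$. From here
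until the end of Section~\ref{subsec:Cost} we therefore assume
\begin{equation}\label{eq:Standing}
 \nu\delta_*<1/4.
\end{equation}

\subsection{The Coarse Spaces}
The levels are numbered from fine to coarse. Let
\[
 \mu_1=2,\qquad\mu_{k+1}=\min\big(\mu_k^{5/4},(\nu\delta_*)^{-1/2}\big),\qquad
 \delta_k=\frac1{\nu\mu_k^2},
\]
and let $K$ be the first index with $\delta_K=\delta_*$. Then
\begin{equation}\label{eq:Deltas}
 \frac1{4\nu}=\delta_1>\dots>\delta_K=\delta_{K+1}=\delta_*,
\end{equation}
and $K\lesssim\log\log(1/\nu)$. The mesh size on level $k$ is prescribed by
\begin{equation}\label{eq:Eta}
 \eta_k(x)=\nu\min\big(\mu_k,(1+\rho(x)/\nu)^{1/2}\big)^{3/4}.
\end{equation}
This function is $1$-Lipschitz and nondecreasing in $k$, and
\begin{equation}\label{eq:EtaBounds}
 \nu^2\le\eta_k^2\le\nu\min(\nu+\rho,\delta_*^{-1}).
\end{equation}
It also varies slowly. If $|x-x'|\le C\eta_k(x)$ for a fixed $C$, then
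$|\rho(x)-\rho(x')|\le\frac12(\nu+\rho(x))+\frac12C^2\nu$ by \eqref{eq:EtaBounds}, and so
\begin{equation}\label{eq:Slow}
 \nu+\rho(x')\approx\nu+\rho(x)\quad\text{and}\quad\eta_k(x')\approx\eta_k(x).
\end{equation}

We build the meshes by newest vertex bisection. Let $h_T$ and $x_T$ be the diameter and the
barycenter of a simplex $T$. Fix a triangulation $\hat\cT_0$ of $\O$ that satisfies the
matching condition of \cite{Stevenson}; one is obtained by subdividing any triangulation.
We use the following facts from \cite{Stevenson}. All descendants of $\hat\cT_0$ are
uniformly shape regular, and uniform refinements are conforming. If a simplex $T$ is
bisected and conformity is restored, every new simplex $T'$ satisfies
\begin{equation}\label{eq:Closure}
 h_T+\operatorname{dist}(T,T')\lesssim h_{T'}.
\end{equation}

Start from $\hat\cT_0$ and take $k=K,K-1,\dots,1$ in turn. As long as some $T$ has
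$h_T>\eta_k(x_T)$, bisect it and restore conformity. This stops by \eqref{eq:Closure},
because $\eta_k\ge\nu$. Call the resulting mesh $\cT_k$, let $n_k=\#\cT_k$, and let
$W_k\subset\HOz$ be its cubic Lagrange space. Then $W_1\supset\dots\supset W_K$.

\begin{lemma}\label{lem:Mesh}
We have $h_T\approx\eta_k$ on each $T\in\cT_k$, and
$n_k\lesssim\nu^{-d}\mu_k^{-(d+1)/2}$.
\end{lemma}
\begin{proof}
Let $T'\in\cT_k$. By construction $h_{T'}\le\eta_k(x_{T'})$. If $T'\in\hat\cT_0$, then
$\eta_k\le1\lesssim h_{T'}$. Otherwise $T'$ arose from the refinement of some $T$ with
$h_T>\eta_i(x_T)\ge\eta_k(x_T)$, where $i\ge k$. In that case \eqref{eq:Closure} gives
$\eta_k(x_{T'})\le h_T+|x_T-x_{T'}|\lesssim h_{T'}$. The first claim now follows from
\eqref{eq:Slow}. It implies
\[
 n_k\approx\int_\O\eta_k^{-d}\,dx\lesssim
 \nu^{-d}\Big(\mu_k^{-3d/4}+\int_\O(1+\rho/\nu)^{-3d/8}\,dx\Big).
\]
The set $\{x\in\O:\rho(x)<t\}$ has measure $\lesssim t$. Hence the last integral is
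$\lesssim\nu^{3/4}$ for $d=2$ and $\lesssim\nu$ for $d=3$. It remains to note that
$\nu\le\mu_k^{-2}$.
\end{proof}

\subsection{The Coarse Operators}
We next define quadratic forms on $W_k$ that are cheap to evaluate and equivalent to
$\tn\cdot^2$. Let $\hat\cT_\ell$ be the mesh of size $\approx2^{-\ell}$ obtained from
$\hat\cT_0$ by $\ell d$ uniform bisections, and let $\hat\cF_\ell$ be the set of its $P_1$
nodal basis functions in $\HOz$. Let $\ell_0$ be the least $\ell\ge0$ with
$\nu4^\ell\ge\sigma$. We denote by $\cF_k$ the family of those $\varphi\in\hat\cF_\ell$,
$\ell\ge\ell_0$, for which every simplex of $\hat\cT_\ell$ in the support of $\varphi$ is a
union of simplices of $\cT_k$.

Let $\tilde\bz$ be the piecewise constant field that equals $\bz(x_T)$ on each
$T\in\cT_1$. We define SPD matrices $E_k$, $G_k$ and $G_k^\sharp$ by requiring, for
$v\in W_k$,
\begin{align*}
 v^TE_kv&=\|v\|_D^2+\nu^{-1}\sum_{T\in\cT_k}h_T^2\|\bz(x_T)\cdot\nabla v\|_{L_2(T)}^2,\\
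 v^TG_kv&=v^TE_kv+\sum_{\varphi\in\cF_k}
   \frac{(\tilde\bz\cdot\nabla v,\varphi)^2}{\|\varphi\|_D^2},\\
 v^TG_k^\sharp v&=v^TE_kv+\sup_{w\in W_k}\frac{(\tilde\bz\cdot\nabla v,w)^2}{\|w\|_D^2}.
\end{align*}
The matrix $G_k^\sharp$ is needed only for $k=K$ and $d=2$. Finally, $M_k$ is the diagonal
of the mass matrix of $W_k$, so that $v^TM_kv\approx\|v\|^2$, and
\[
 A_k=G_k+\delta_*M_k.
\]

\subsection{The Cycle}
Let $A$ and $R$ be SPD matrices such that the spectrum of $RA$ lies in $[a,b]$, where
$0<a<b$. Let $1-t\,\pi(t)$ be the Chebyshev polynomial for $[a,b]$ of degree
$m=\lceil(b/a)^{1/2}\rceil$, normalized to equal $1$ at $t=0$. Its modulus on $[a,b]$ is at
most $2e^{-2}<1/2$. Therefore $\Ch(A,R;a,b)=\pi(RA)R$ is symmetric and
\begin{equation}\label{eq:Cheb}
 \tfrac12A^{-1}\le\Ch(A,R;a,b)\le\tfrac32A^{-1}.
\end{equation}
It is applied by $m$ steps of the Chebyshev iteration, each of which takes one product with
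$R$ and one with $A$ (cf.\ \cite{Saad}).

The algorithm has four fixed parameters, namely the constants $c_\dag,C_\dag$ of
Lemma~\ref{lem:Smooth} and $c_\flat,C_\flat$ of Lemma~\ref{lem:TwoGrid}. We write $I_l^k$
for the injection of $W_l$ into $W_k$.

\medskip\noindent
\emph{Smoothing}\quad For $1\le k\le K$, let
\[
 R_k=\Ch\big(G_k+\delta_{k+1}M_k,\,M_k^{-1};\,\delta_{k+1},\,\delta_{k+1}+C_\dag\nu^{-1}\big).
\]
This takes $\lceil(1+C_\dag\mu_{k+1}^2)^{1/2}\rceil\lesssim\mu_{k+1}$ steps.

\medskip\noindent
\emph{Coarse Grid Correction}\quad Let $B_K=R_K$ and, for $k=K-1,\dots,1$,
\begin{equation}\label{eq:Cycle}
 \hat B_k=R_k+I_{k+1}^kB_{k+1}(I_{k+1}^k)^T,\qquad
 B_k=\Ch(A_k,\hat B_k;c_\flat,C_\flat).
\end{equation}
Each level thus calls the next one $\gamma=\lceil(C_\flat/c_\flat)^{1/2}\rceil$ times.

\subsection{The Preconditioner}
The cycle works with the shifted matrices $A_k$. To compensate for the shift we use one
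extra solve on $W_K$, given by
\[
 B_\sharp=\begin{cases}
  R_K&\text{if $\sigma\ge1$},\\
  (G_K^\sharp)^{-1}&\text{if $\sigma<1$ and $d=2$},\\
  \Ch(G_K,M_K^{-1};c_\dag\nu,C_\dag\nu^{-1})&\text{if $\sigma<1$ and $d=3$}.
 \end{cases}
\]
With $I_h:W_1\to V_h$ denoting nodal interpolation, the preconditioner is
\begin{equation}\label{eq:Bh}
 B_h=L_{\sigma+1/\nu}^{-1}+I_h\big(B_1+I_K^1B_\sharp(I_K^1)^T\big)I_h^T.
\end{equation}

\section{Smoothing and Approximation Properties}\label{sec:SA}
Let $\Pi_k:\HOz\to W_k$ be the Scott-Zhang operator \cite{SZ}, and let $\omega_T$ be the
patch of simplices of $\cT_k$ that touch $T$. We recall that, for $m=1$ and $m=4$,
\begin{equation}\label{eq:SZ}
 |\Pi_kv|_1\lesssim|v|_1\quad\text{and}\quad
 \|v-\Pi_kv\|_{L_2(T)}\lesssim h_T^m|v|_{H^m(\omega_T)}.
\end{equation}

We also need the multilevel description of $\|\cdot\|_*$. Let $Q_\ell$ be the $L_2$
projection onto the span of $\hat\cF_\ell$, and let $w_\ell$ denote elements of this span.
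It is classical \cite{Oswald} that
\[
 \sum_{\ell\ge1}4^\ell\|(Q_\ell-Q_{\ell-1})w\|^2\lesssim|w|_1^2\quad\forall\,w\in\HOz,
 \qquad\Big|\sum_\ell w_\ell\Big|_1^2\lesssim\sum_\ell4^\ell\|w_\ell\|^2.
\]
Since $\sigma\le\nu4^{\ell_0}\le\max(\nu,4\sigma)$, it follows that $\|w\|_D^2$ is
equivalent to the infimum of $\sum_{\ell\ge\ell_0}\nu4^\ell\|w_\ell\|^2$ over the
decompositions $w=\sum_{\ell\ge\ell_0}w_\ell$. Moreover
$\|\varphi\|_D^2\approx\nu4^\ell\|\varphi\|^2$ for $\varphi\in\hat\cF_\ell$ and
$\ell\ge\ell_0$. Duality and the $L_2$ stability of nodal bases now give
\begin{equation}\label{eq:BPX}
 \|f\|_*^2\approx\sum_{\ell\ge\ell_0}\sum_{\varphi\in\hat\cF_\ell}
 \frac{(f,\varphi)^2}{\|\varphi\|_D^2}\qquad\forall\,f\in L_2(\O).
\end{equation}

\subsection{Smoothing Properties}
\begin{lemma}\label{lem:Forms}
We have $v^TG_kv\approx v^TG_k^\sharp v\approx\tn v^2$ for all $v\in W_k$.
\end{lemma}
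\begin{proof}
We first show that the oscillation of $\bz$ on $T\in\cT_k$ satisfies
\begin{equation}\label{eq:Osc}
 \operatorname{osc}_T\bz\lesssim\frac{h_T}{\nu+\rho(x_T)}\lesssim\frac\nu{h_T}.
\end{equation}
If $\rho\ge\nu$ on $T$, the first inequality follows from \eqref{eq:Flow} and
\eqref{eq:Slow}. Otherwise $h_T\approx\nu\approx\nu+\rho(x_T)$, and it follows from
$|\bz|\le1$. The second inequality follows from \eqref{eq:EtaBounds}.

Let $f=\tilde\bz\cdot\nabla v$. Since $\eta_1\approx\nu$, the case $k=1$ of \eqref{eq:Osc}
gives $|\bz-\tilde\bz|\lesssim\nu/\rho$. Hardy's inequality $\|w/\rho\|\lesssim|w|_1$ on
$\HOz$ then gives $\|f-\bz\cdot\nabla v\|_*\lesssim\nu^{1/2}|v|_1$. Also
$|\tilde\bz-\bz(x_T)|\lesssim\nu/h_T$ on $T\in\cT_k$. Consequently
\begin{equation}\label{eq:Replace}
 \tn v^2\approx\|v\|_D^2+\|f\|_*^2\quad\text{and}\quad
 v^TE_kv\approx\|v\|_D^2+\nu^{-1}\|\eta_kf\|^2.
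\end{equation}

For the upper bounds, put $f_T=\bz(x_T)\cdot\nabla v|_T$ and
$X^2=\sum_Th_T^2\|f_T\|_{L_2(T)}^2$. Let $w\in\HOz$ equal $h_T^2b_Tf_T$ on $T$, where $b_T$
is the product of the barycentric coordinates. Each $f_T$ is a quadratic polynomial, and
$\sigma h_T^2\lesssim\nu$ by \eqref{eq:EtaBounds}. Scaling therefore gives
$\|w\|_D\lesssim\nu^{1/2}X$ and, with \eqref{eq:Osc},
\[
 X^2\lesssim\sum_T\int_Tf_Tw\,dx\le s(v,w)+C\nu|v|_1X\lesssim\nu^{1/2}\tn v\,X.
\]
Thus $v^TE_kv\lesssim\tn v^2$. The remaining terms in $v^TG_kv$ and $v^TG_k^\sharp v$ are
$\lesssim\|f\|_*^2$, by \eqref{eq:BPX} and by the definition of $\|\cdot\|_*$ respectively.

For the lower bound on $G_k$, let $\varphi\in\hat\cF_\ell\setminus\cF_k$ with
$\ell\ge\ell_0$. Two descendants of $\hat\cT_0$ are either nested or have disjoint
interiors. Hence some simplex of $\hat\cT_\ell$ in the support $\omega_\varphi$ of
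$\varphi$ lies inside a simplex of $\cT_k$. By Lemma~\ref{lem:Mesh} and \eqref{eq:Slow},
$2^{-\ell}\le C\eta_k$ on all of $\omega_\varphi$. The term of \eqref{eq:BPX} belonging to
$\varphi$ is $\lesssim\nu^{-1}4^{-\ell}\|f\|_{L_2(\omega_\varphi)}^2$. The sum of all such
terms is therefore bounded by a constant times
\[
 \nu^{-1}\sum_\ell4^{-\ell}\int_{\{2^{-\ell}\le C\eta_k\}}f^2\,dx
 \lesssim\nu^{-1}\|\eta_kf\|^2.
\]
Now \eqref{eq:BPX} and \eqref{eq:Replace} give $\tn v^2\lesssim v^TG_kv$.

For the lower bound on $G_k^\sharp$, let $w\in\HOz$. From \eqref{eq:SZ} and
$\sigma\eta_k^2\le\nu$ we get $\|\Pi_kw\|_D\lesssim\|w\|_D$ and
$|(f,w-\Pi_kw)|\lesssim\nu^{-1/2}\|\eta_kf\|\,\|w\|_D$. Hence
$\|f\|_*^2\lesssim v^TG_k^\sharp v$, and we conclude by \eqref{eq:Replace}.
\end{proof}

\begin{lemma}\label{lem:Smooth}
There are constants $0<c_\dag<C_\dag$ with
$c_\dag\nu M_k\le G_k\le C_\dag\nu^{-1}M_k$ for all $k$. Moreover
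\begin{alignat*}{2}
 v^TR_k^{-1}v&\approx\tn v^2+\delta_{k+1}\|v\|^2&\qquad&\forall\,v\in W_k,\\
 v^TB_\sharp^{-1}v&\approx\tn v^2&&\forall\,v\in W_K.
\end{alignat*}
\end{lemma}
\begin{proof}
The Poincar\'e inequality gives $\nu\|v\|^2\lesssim\tn v^2$. Since $h_T\gtrsim\nu$ and
$\sigma\le\nu^{-1}$, an inverse estimate and \eqref{eq:Crude} give
$\tn v^2\lesssim\nu^{-1}\|v\|^2$ on $W_k$. The first claim follows from
Lemma~\ref{lem:Forms}, and it shows that \eqref{eq:Cheb} applies to the Chebyshev
iterations in $R_k$ and $B_\sharp$. The two equivalences then follow from
Lemma~\ref{lem:Forms}. For $B_\sharp$ with $\sigma\ge1$ we also use
$\delta_*\|v\|^2=\sigma\|v\|^2\le\tn v^2$.
\end{proof}

\subsection{A Mollifier That Almost Commutes with Convection}
Fix a level $k$. By \cite[Chapter~VI, Theorem~2]{Stein} there is $r\in C^\infty(\O)$ with
$r\approx\rho$ and $|\nabla^jr|\lesssim\rho^{1-j}$ for $1\le j\le4$. Define the radius
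\[
 H=c_0\big(r^{-2}+(\nu r)^{-1}+(\nu\mu_k)^{-2}\big)^{-1/2}\quad\text{in $\O$},
 \qquad H=0\quad\text{outside $\O$}.
\]
The sum $g$ in parentheses satisfies $|\nabla^jg|\lesssim g\rho^{-j}$, and hence
\begin{equation}\label{eq:DH}
 |\nabla^jH|\lesssim H\rho^{-j}\qquad(1\le j\le4)
\end{equation}
with constants independent of $c_0$. We fix the constant $c_0>0$ so small that
$H\le\rho/4$ and $|\nabla H|\le1/4$. Note that
\begin{equation}\label{eq:H}
 H\approx\min\big(\rho,(\nu\rho)^{1/2},\nu\mu_k\big),\quad\text{and in particular}\quad
 H/\rho\lesssim\nu/H.
\end{equation}

For $\xi\in\mathbb R^d$ with $|\xi|\le1$, let $\Phi_\xi(x)=x+H(x)\xi$. This is a
bi-Lipschitz bijection of $\mathbb R^d$ that fixes every point outside $\O$. It therefore
restricts to a smooth diffeomorphism of $\O$. At $x'=\Phi_\xi(x)$ we have
$\rho(x')\approx\rho(x)$ and $H(x')\approx H(x)$. Integrating along the segment from $x$ to
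$x'$ and using \eqref{eq:Flow}, \eqref{eq:DH} and \eqref{eq:H}, we obtain
\begin{equation}\label{eq:Distort}
 |D\Phi_\xi(x)-I|+|\bz(x')-\bz(x)|+\frac{|H(x')-H(x)|}{H(x)}
 \lesssim\frac{H(x)}{\rho(x)}\lesssim\frac\nu{H(x)}.
\end{equation}

Write $v_\xi=v\circ\Phi_\xi$. Composition with $\Phi_\xi$ or with its inverse is uniformly
bounded on $L_2(\O)$ and on $\HOz$. From
$v_\xi-v=H\int_0^1(\xi\cdot\nabla v)_{t\xi}\,dt$ we get
\begin{equation}\label{eq:Shift}
 \|(v_\xi-v)/H\|\lesssim|v|_1\qquad\forall\,v\in\HOz.
\end{equation}
Fix a smooth, even, nonnegative function $\phi$ with integral $1$ and compact support in
the open unit ball, and set
\[
 Jv=\int\phi(\xi)\,v\circ\Phi_\xi\,d\xi\quad\text{and}\quad
 J'v=\int\phi(\xi)\,v\circ\Phi_\xi^{-1}\,d\xi.
\]
Both operators map $\HOz$ into itself. They are uniformly bounded with respect to
$\|\cdot\|$ and $|\cdot|_1$, and hence with respect to $\|\cdot\|_D$.

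\begin{lemma}\label{lem:Mollifier}
We have $\|v-Jv\|\lesssim\nu\mu_k|v|_1$ and $\|H^3\nabla^4Jv\|\lesssim|v|_1$ for all
$v\in\HOz$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:H} and \eqref{eq:Shift}. For the second, write
$\nabla Jv(x)=\int\mathcal K(x,x')\nabla v(x')\,dx'$, where
\[
 \mathcal K(x,x')=H(x)^{-d}\phi(\xi)\big(I+\nabla H(x)\,\xi^T\big),\qquad
 \xi=(x'-x)/H(x).
\]
This kernel vanishes for $|x'-x|\ge H(x)$. Since $|\nabla^jH|\lesssim H^{1-j}$ by
\eqref{eq:DH}, its third derivatives in $x$ are $O(H(x)^{-d-3})$. Therefore
\[
 H(x)^3|\nabla^4Jv(x)|\lesssim\int_{|\xi|<1}|(\nabla v)(\Phi_\xi(x))|\,d\xi,
\]
and Minkowski's inequality completes the proof.
\end{proof}

The next estimate is the heart of the analysis. Its right-hand side has the size of the
diffusion, although $H$ can be as large as $\nu^{1/2}$.

\begin{lemma}\label{lem:Commutator}
For all $v,w\in\HOz$,
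\begin{equation}\label{eq:Commutator}
 |s(Jv,w)-s(v,J'w)|\lesssim\nu|v|_1|w|_1.
\end{equation}
Consequently $\tn{Jv}\lesssim\tn v$.
\end{lemma}
\begin{proof}
By density and homogeneity we may take $v,w\in C_c^\infty(\O)$ with $|v|_1=|w|_1=1$. For
$g\in C_c^\infty(\O)$, a change of variables gives
\[
 s(v_\xi,g_\xi)=(\bz^\xi\cdot\nabla v,g),\qquad
 \bz^\xi=\Big(\frac{D\Phi_\xi\,\bz}{\det D\Phi_\xi}\Big)\circ\Phi_\xi^{-1}.
\]
We have $|\bz^\xi-\bz|\lesssim\nu/H$ by \eqref{eq:Distort}, and so
\begin{equation}\label{eq:Change}
 |s(v_\xi,g_\xi)-s(v,g)|\lesssim\nu\|g/H\|.
\end{equation}
The same holds with $w$ in place of $v$.

First take $g=w\circ\Phi_\xi^{-1}-w$. Then $g_\xi=w-w_\xi$, and
$\|g/H\|\approx\|g_\xi/H\|\lesssim1$ by \eqref{eq:Shift}. Hence \eqref{eq:Change} yields
\begin{equation}\label{eq:Step1}
 s(v_\xi,w)-s(v,w\circ\Phi_\xi^{-1})=s(v_\xi,w_\xi)-s(v,w)+O(\nu).
\end{equation}

Next, the skew-symmetry \eqref{eq:Skew} gives, for $0\le t\le1$,
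\[
 \frac d{dt}s(v_{t\xi},w_{t\xi})
 =s(v_{t\xi},\partial_tw_{t\xi})-s(w_{t\xi},\partial_tv_{t\xi}).
\]
Here $\partial_tw_{t\xi}=g_{t\xi}$ with $g=(H\circ\Phi_{t\xi}^{-1})\,\xi\cdot\nabla w$. This
function satisfies $\|g/H\|\lesssim1$ and, by \eqref{eq:Distort},
$\|g-H\xi\cdot\nabla w\|\lesssim\nu$. Applying \eqref{eq:Change} with $t\xi$ in place of
$\xi$, we find
\[
 s(v_{t\xi},\partial_tw_{t\xi})=s(v,H\xi\cdot\nabla w)+O(\nu).
\]
The other term is treated by exchanging $v$ and $w$. Integration in $t$ leads to
\begin{equation}\label{eq:Step2}
 s(v_\xi,w_\xi)-s(v,w)=s(v,H\xi\cdot\nabla w)-s(w,H\xi\cdot\nabla v)+O(\nu).
\end{equation}

Insert \eqref{eq:Step2} in \eqref{eq:Step1}, multiply by $\phi(\xi)$ and integrate. The two
explicit terms on the right of \eqref{eq:Step2} are linear in $\xi$, so they drop out
because $\phi$ is even. This proves \eqref{eq:Commutator}. For arbitrary $v,w\in\HOz$ it
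follows that
\[
 |s(Jv,w)|\le\|\bz\cdot\nabla v\|_*\|J'w\|_D+C\|v\|_D\|w\|_D\lesssim\tn v\,\|w\|_D.
\]
Together with $\|Jv\|_D\lesssim\|v\|_D$, this gives the last claim.
\end{proof}

\subsection{An Approximation Property}
\begin{lemma}\label{lem:Approx}
For every $v\in\HOz$ and $1\le k\le K$ there is $v^{(k)}\in W_k$ such that
\[
 \tn{v^{(k)}}^2+\delta_k\|v-v^{(k)}\|^2\lesssim\tn v^2.
\]
\end{lemma}
\begin{proof}
Take $v^{(k)}=\Pi_kJv$ and $e=Jv-v^{(k)}$. Let $T\in\cT_k$. If $\rho\le\nu$ at some point of
$\omega_T$, then $h_T\approx\nu$ by Lemma~\ref{lem:Mesh} and \eqref{eq:Slow}, and we use
\eqref{eq:SZ} with $m=1$. Otherwise \eqref{eq:Eta}, \eqref{eq:Slow} and \eqref{eq:H} show
that $h_T^4\approx\nu H^3$ on $\omega_T$, and we use \eqref{eq:SZ} with $m=4$. Summing over
$T$ and applying Lemma~\ref{lem:Mollifier}, we obtain
\[
 \|e\|\lesssim\nu\big(|Jv|_1+\|H^3\nabla^4Jv\|\big)\lesssim\nu|v|_1.
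\]
Also $|e|_1\lesssim|v|_1$ by \eqref{eq:SZ}. Since $\sigma\le\delta_k\le\nu^{-1}$, it follows
from \eqref{eq:Crude} that
\[
 \tn e^2+\delta_k\|e\|^2\lesssim\nu|v|_1^2.
\]
On the other hand, $\tn{Jv}\lesssim\tn v$ by Lemma~\ref{lem:Commutator}, and
$\delta_k\|v-Jv\|^2\lesssim\nu|v|_1^2$ by Lemma~\ref{lem:Mollifier}. The triangle
inequality completes the proof.
\end{proof}

\section{Convergence Analysis}\label{sec:Conv}
We use the following identity from the additive Schwarz theory
\cite[Section~7.1]{BS}. If the matrices $X_i$ and $X=\sum_iI_iX_iI_i^T$ are SPD, then
\begin{equation}\label{eq:Schwarz}
 v^TX^{-1}v=\min\Big\{\sum_iv_i^TX_i^{-1}v_i:\ \sum_iI_iv_i=v\Big\}.
\end{equation}
Let $N(v)^2=\tn v^2+\delta_*\|v\|^2$. By Lemma~\ref{lem:Forms}, $v^TA_kv\approx N(v)^2$ on
$W_k$.

\subsection{The Two-Grid Estimate}
\begin{lemma}\label{lem:TwoGrid}
There are constants $0<c_\flat<C_\flat$ with the following property. If $k<K$ and $B_{k+1}$
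is any symmetric matrix with $\frac12A_{k+1}^{-1}\le B_{k+1}\le\frac32A_{k+1}^{-1}$, then
the spectrum of $\hat B_kA_k$ lies in $[c_\flat,C_\flat]$.
\end{lemma}
\begin{proof}
By \eqref{eq:Schwarz} and Lemma~\ref{lem:Smooth}, each $v\in W_k$ satisfies
\[
 v^T\hat B_k^{-1}v\approx\min_{w\in W_{k+1}}
 \big(\tn{v-w}^2+\delta_{k+1}\|v-w\|^2+N(w)^2\big).
\]
Since $\delta_{k+1}\ge\delta_*$, the minimum is at least $N(v)^2/2$. The choice
$w=v^{(k+1)}$ from Lemma~\ref{lem:Approx} shows that it is $\lesssim N(v)^2$. Hence
$v^T\hat B_k^{-1}v\approx v^TA_kv$.
\end{proof}

\subsection{The Multilevel Estimate}
\begin{lemma}\label{lem:Bh}
The matrix $B_h$ is SPD, and $v^TB_h^{-1}v\approx\tn v^2$ for all $v\in V_h$.
\end{lemma}
\begin{proof}
We have $\frac12A_k^{-1}\le B_k\le\frac32A_k^{-1}$ for every $k$. For $k=K$ this is
\eqref{eq:Cheb}, because $\delta_{K+1}=\delta_*$. The step from $k+1$ to $k$ follows from
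Lemma~\ref{lem:TwoGrid} and \eqref{eq:Cheb}. In particular $w^TB_1^{-1}w\approx N(w)^2$ on
$W_1$. Thus $B_h$ is SPD, and \eqref{eq:Bh}, \eqref{eq:Schwarz} and
Lemma~\ref{lem:Smooth} give
\begin{equation}\label{eq:Three}
 v^TB_h^{-1}v\approx\min_{w_1\in W_1,\ w_K\in W_K}
 \big(\|v-I_h(w_1+w_K)\|_+^2+N(w_1)^2+\tn{w_K}^2\big).
\end{equation}

Let $w\in W_1$. On $T\in\cT_h$ we have
$|w-I_hw|+h|\nabla I_hw|\lesssim h\|\nabla w\|_{L_\infty(T)}$. A simplex of $\cT_1$ has
diameter $\approx\nu\ge h$, so it meets $O((\nu/h)^d)$ simplices of $\cT_h$. An inverse
estimate on $\cT_1$ therefore gives $\|w-I_hw\|+h|I_hw|_1\lesssim h|w|_1$. As $h\le\nu$ and
$\sigma\le\nu^{-1}$, we conclude that
\begin{equation}\label{eq:Ih}
 \|w-I_hw\|_+\lesssim\nu^{1/2}|w|_1\le\tn w.
\end{equation}

For $w=w_1+w_K$, the estimates \eqref{eq:Crude} and \eqref{eq:Ih} imply
\[
 \tn v\le\|v-I_hw\|_++\|I_hw-w\|_++\tn w\lesssim\|v-I_hw\|_++N(w_1)+\tn{w_K}.
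\]
So the minimum in \eqref{eq:Three} is $\gtrsim\tn v^2$.

Conversely, take $w_K=v^{(K)}$ and $w_1=v^{(1)}-v^{(K)}$ from Lemma~\ref{lem:Approx}. Then
$\tn{w_1}+\tn{w_K}\lesssim\tn v$ and, by \eqref{eq:Deltas},
\[
 \delta_*\|w_1\|^2\le2\delta_1\|v-v^{(1)}\|^2+2\delta_K\|v-v^{(K)}\|^2\lesssim\tn v^2.
\]
Since $\nu^{-1}=4\delta_1$, the same lemma gives $\|v-v^{(1)}\|_+\lesssim\tn v$. With
\eqref{eq:Ih} this yields $\|v-I_hv^{(1)}\|_+\lesssim\tn v$. So the minimum is also
$\lesssim\tn v^2$.
\end{proof}

\subsection{The Cost}\label{subsec:Cost}
An evaluation of $\bz$ at a point counts as one operation.

\begin{lemma}\label{lem:Cost}
The set-up of $B_h$, and each product with $B_h$, takes $O(n)$ operations.
\end{lemma}
\begin{proof}
Note that $\nu^{-d}\le h^{-d}\lesssim n$. By Lemma~\ref{lem:Mesh} and
$\mu_{k+1}\le\mu_k^{5/4}$, we have $n_k\mu_{k+1}\lesssim\nu^{-d}\mu_k^{-1/4}$. Also
$\log_2\mu_k\ge(5/4)^{k-2}$ for $k\le K$. As $\gamma$ is a constant, it follows that
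\begin{equation}\label{eq:Sum}
 \sum_{k=1}^K\gamma^kn_k\mu_{k+1}\lesssim\nu^{-d}\lesssim n.
\end{equation}

\emph{Set-up.} The meshes and their bisection trees are built in $O(\sum_kn_k)$ operations.
We compute the moments of $\tilde\bz$ of degree at most $5$ on the simplices of $\cT_1$ and
add them up the trees. After that, each element matrix on each level costs $O(1)$. The
matrices $I_{k+1}^k$ and $I_h$ have $O(1)$ entries per row, and $I_K^1$ is the product of
the former. The vertices of $\cT_h$ are located in $\cT_1$ in $O(n)$ operations with the
help of a Cartesian grid of width $\nu$.

\emph{Products with $G_k$.} The matrix $E_k$ is sparse. The trees with leaves $\cT_k$
contain fewer than $2n_k$ simplices. Each $\varphi\in\cF_k$ is affine on the $O(1)$ tree
simplices that form its support, so $\#\cF_k\lesssim n_k$. Given $v\in W_k$, we compute the
moments of $\tilde\bz\cdot\nabla v$ of degree at most $1$ on the leaves and add them up the
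trees. This yields all the numbers $(\tilde\bz\cdot\nabla v,\varphi)$ in $O(n_k)$
operations. The transpose of this linear map is applied by reversing the steps. Hence a
product with $G_k$ costs $O(n_k)$, and one with $R_k$ costs $O(n_k\mu_{k+1})$.

\emph{The cycle.} By \eqref{eq:Cycle}, the cost $t_k$ of a product with $B_k$ obeys
$t_k\le\gamma t_{k+1}+Cn_k\mu_{k+1}$, where $t_{K+1}=0$. So $t_1\lesssim n$ by
\eqref{eq:Sum}.

\emph{The extra solve.} Only the case $\sigma<1$ remains, and then $\mu_K=\nu^{-1/2}$. For
$d=3$ we have $n_K\lesssim\nu^{-2}$, and $B_\sharp$ takes $O(\nu^{-1})$ Chebyshev steps.
Its cost is $O(\nu^{-3})$.

For $d=2$ we have $n_K\lesssim\nu^{-5/4}$. Define sparse matrices $D$ and $S$ on $W_K$, with
$D$ symmetric, by $w^TDw=\|w\|_D^2$ and $w^TSv=(\tilde\bz\cdot\nabla v,w)$. Then
$G_K^\sharp=E_K+S^TD^{-1}S$, and $v=B_\sharp f$ is found from
\[
 \begin{pmatrix}E_K&-S^T\\S&D\end{pmatrix}\begin{pmatrix}v\\w\end{pmatrix}
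 =\begin{pmatrix}f\\0\end{pmatrix}.
\]
The symmetric part of this matrix is positive definite, so Gaussian elimination can be
carried out in any order without pivoting. There are $O(1)$ unknowns per triangle of the
planar mesh $\cT_K$, and only unknowns of a common triangle are coupled. For such graphs,
generalized nested dissection \cite{LRT} orders and factors the matrix in $O(n_K^{3/2})$
operations, and each solve costs $O(n_K\log n_K)$. Finally,
$n_K^{3/2}\lesssim\nu^{-15/8}\lesssim n$.
\end{proof}

\subsection{Convergence of the Algorithm}
We now drop the assumption \eqref{eq:Standing}. When it fails, Lemmas~\ref{lem:Bh} and
\ref{lem:Cost} hold for $B_h=L_\sigma^{-1}$, as observed in Section~\ref{sec:MG}.

\begin{theorem}\label{thm:Main}
Assume \eqref{eq:Flow} and \eqref{eq:Stab}. Let $\cT_h$ be a uniformly refined mesh, let
$\eps>0$ and $\sigma\ge0$, and let $\Pe$ be given by \eqref{eq:Pe}. Let $U$ solve
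\eqref{eq:Discrete}, and let $U_i$ be the conjugate gradient iterates for \eqref{eq:SPD}
with the preconditioner $\operatorname{diag}(B_h,B_h)$ and any initial guess $U_0$. Then
\begin{equation}\label{eq:Main}
 \tn{U-U_i}\le C\,\Pe\,e^{-ci/\Pe}\,\tn{U-U_0}\qquad\forall\,i\ge0.
\end{equation}
Given $\fB$ and $F$, the set-up and each iteration take at most $Cn$ operations. The
positive constants $c$ and $C$ are independent of $h$, $\eps$, $\sigma$ and $\bz$.
\end{theorem}
\begin{proof}
By \eqref{eq:Normal} and Lemma~\ref{lem:Bh}, the preconditioned matrix has condition number
$\kappa\lesssim\Pe^2$. After $i$ steps, the error in the norm induced by
$\fB^T\fC^{-1}\fB$ is at most $2e^{-2i/\sqrt\kappa}$ times the initial error \cite{Saad}.
Another application of \eqref{eq:Normal} gives \eqref{eq:Main}. The operation count follows
from Lemma~\ref{lem:Cost}.
\end{proof}

\begin{corollary}\label{cor:Main}
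In the setting of Theorem~\ref{thm:Main}, suppose that either the Galerkin method is used
with $h\le\eps$, or $\eps$ is replaced by $\max(\eps,h)$. Then for $0<\tau\le1/2$ the error
in $\tn\cdot$ is reduced by the factor $\tau$ in $O(n\log(1/\tau))$ operations, uniformly
in $h$, $\eps$, $\beta$ and $\bz$. This holds for the control problem and for the state
equation alone. Within the same bound, the discrete optimal pair $(y_h,u_h)$ is
approximated by a pair $(y_i,u_i)$ with
\[
 \|y_h-y_i\|^2+\beta\|u_h-u_i\|^2\le\tau^2\|y_d\|^2.
\]
\end{corollary}
\begin{proof}
We have $\Pe\le2$ by Example~\ref{ex:Pe}(a), and the state equation is covered by
$\sigma=0$. For the control problem, $|F(Z)|\le\sigma^{1/2}\|y_d\|\,\|Z\|_D$, so
$\tn U\lesssim\sigma^{1/2}\|y_d\|$ by Lemma~\ref{lem:InfSup}. Take $U_0=0$, write
$U_i=(p_i,y_i)$ and put $u_i=-\sigma p_i$. Then
\[
 \|y_h-y_i\|^2+\beta\|u_h-u_i\|^2=\|U-U_i\|^2\le\sigma^{-1}\tn{U-U_i}^2,
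\]
and the last claim follows from \eqref{eq:Main}.
\end{proof}

\begin{remark}
By Example~\ref{ex:Pe}(b), the same conclusions hold for every stabilization in
\eqref{eq:Stab} whenever $h\le C_0(\eps+\sigma h^2)$, with constants that also depend on
$C_0$.
\end{remark}

\section{Concluding Remarks}\label{sec:End}
We have shown that, for the divergence-free flows in \eqref{eq:Flow}, recirculation is no
obstacle to linear complexity as long as the effective P\'eclet number of the finest mesh
is bounded. The mechanism is a balance of two powers. Errors of wavelength up to $\nu\mu$
are handled by $O(\mu)$ smoothing steps. The remaining errors are represented in the energy
norm by a space of dimension $O(\nu^{-d}\mu^{-(d+1)/2})$. The cubic elements enter through
the relation $h_T^4\approx\nu H^3$ in Lemma~\ref{lem:Approx}, and the grading toward
$\partial\O$ through the bound $H^2\lesssim\nu\rho$ behind Lemma~\ref{lem:Commutator}.

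Artificial diffusion is only first order accurate. For more accurate stabilizations with
$h\gg\eps$ we have not proved linear complexity in general. For edge stabilization,
Theorem~\ref{thm:Main} and Example~\ref{ex:Pe}(c) bound the number of iterations by
$1+\beta^{1/4}h^{-1/2}$ up to a logarithmic factor, which is uniform in $\eps$ but not in
$h$. The discontinuous Galerkin schemes of \cite{LS} are not covered. Finally, we have
neither estimated the constants nor implemented the method, so its practical efficiency
remains to be tested.

\end{document}
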